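# Optimal Stability of Equivariance in Multi-head Self-attention

Claude

*Autonomous unpublished manuscript*

## Abstract

Ông and Bökman proved that an exactly equivariant multi-head self-attention (MHSA) layer arranges its head clusters into group orbits, and asked for a version that tolerates errors. We prove one with the optimal exponent. If a layer with $H$ heads and bounded QK matrices has equivariance error $\varepsilon\le1$, then its QK and OV matrices are within $C\varepsilon^{1/(2H)}$ of an exactly equivariant configuration whose function needs no more heads and no larger head dimension. No separation between heads is assumed, and $C$ is independent of the group, the feature dimensions, the head dimension and the number of tokens. For representations without an invariant line, we show that the best exponent is either $1/(2H)$ or $1/(H+1)$, according to whether the group acts on some QK matrix by a nontrivial sign. Finally, the known lower bound on the number of equivariant architectures persists when they only have to approximate their targets, to an accuracy independent of the dimension.

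## 1 Introduction

A network that learns a symmetry from data learns it with an error. The structure theory of equivariant attention, however, starts from exact identities. Its central result, due to Ông and Bökman (2026), says that an MHSA layer is equivariant precisely when the group permutes its head clusters and transforms their QK and OV matrices accordingly. In trained layers, the same authors found approximate orbits, and also "pseudo-orbits" whose size no true orbit can have. They left open how to bound the distance to the equivariance locus by the equivariance error.

There are three difficulties. First, heads may nearly coincide or nearly cancel. Stability estimates for attention weights, such as that of Kim and Kim (2026), exclude this through separation assumptions and have constants that depend on the layer.

Second, the obvious repair changes the size of the model. Averaging over a finite group $G$ can multiply the number of heads by $|G|$. For a continuous group, the average need not be an MHSA layer at all.

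Third, the rate may depend on the symmetry. Measuring equivariance compares a layer with its own translates, and the group constrains how these can cancel.

We resolve the first two difficulties for every group (Theorem 1). For the third, we determine the optimal rate for a large class of representations (Theorem 2). The results cut both ways.

*Approximate equivariance forces structure.* A small error places the weights near an exact orbit configuration, and the bound does not deteriorate with width or context length.

*It does so slowly.* A layer can be at distance of order $r$ from every equivariant configuration while its error is $O(r^{2H})$. This happens for $D_4$ acting by copies of the regular representation, the running example of Ông and Bökman.

## 2 Preliminaries: Attention and Equivariance Error

***Multi-head self-attention.*** Let $V,V'$ be finite-dimensional Euclidean spaces of input and output features, and let $L\ge3$ be the number of tokens. A parameter is a tuple $\theta=(M_h,R_h)_{h=1}^H$ of QK matrices $M_h\in\mathrm{End}(V)$ and OV matrices $R_h\in\mathrm{Hom}(V,V')$. It computes
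$$
T_\theta(x)_i=\sum_{h=1}^H R_h\,\frac{\sum_{j} e^{\langle x_i,M_hx_j\rangle}x_j}{\sum_{j} e^{\langle x_i,M_hx_j\rangle}} .
$$
Matrix norms are operator norms, and $\|\theta-\theta'\|$ is the largest of the $\|M_h-M_h'\|$ and $\|R_h-R_h'\|$. We say that $\theta$ has *head dimension $d$* if all its matrices have rank at most $d$. For $B\ge1$, it is *$B$-bounded* if all $\|M_h\|\le B$.

The function $T_\theta$ depends only on the *head measure*
$$
\mu_\theta=\sum_h R_h\,\delta_{M_h},
$$
and does so linearly. We therefore write $T_\nu$ for any finitely supported $\mathrm{Hom}(V,V')$-valued measure $\nu$ on $\mathrm{End}(V)$. Put
$$
\|T_\nu\|=\sup\{\|T_\nu(x)_1\|:\ \|x_1\|,\dots,\|x_L\|\le1\}.
$$
Any other output token gives the same number.

***Equivariance.*** Let a group $G$ act orthogonally on $V$ and $V'$. It acts on both kinds of matrices by $g\cdot Z=gZg^{-1}$, and on measures by $g\mu_\theta=\sum_h(g\cdot R_h)\delta_{g\cdot M_h}$. Then $T_{g\mu}(x)=gT_\mu(g^{-1}x)$. The *equivariance error* is
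$$
\varepsilon(\theta)=\sup_{g\in G}\|T_{\mu_\theta}-T_{g\mu_\theta}\|.
$$

**Exact structure theorem** (Ông and Bökman, 2026, Theorem 1). *For $L\ge3$, the map $T_\theta$ is equivariant if and only if $g\mu_\theta=\mu_\theta$ for all $g\in G$.*

Let $\mathcal E$ be the set of such $\theta$. A *head cluster* is the set of all heads with a given QK matrix. The function sees only the sum of the OV matrices in a cluster, so we impose the rank budget on these sums.

**Definition 1.** The set $\mathcal E_d$ consists of those $\theta\in\mathcal E$ in which every $M_h$ has rank at most $d$, and every cluster of $k$ heads has an OV sum of rank at most $kd$.

A matrix of rank at most $kd$ is a sum of $k$ matrices of rank at most $d$. Hence each $\theta\in\mathcal E_d$ computes an equivariant MHSA with $H$ heads of dimension $d$.

## 3 The Stable Structure Theorem for Equivariant MHSA

**Theorem 1 (Stable structure).** *For all $H$ and $B$ there is a constant $C=C(H,B)$ with the following property. Let $G$, $V$, $V'$, $d$ and $L\ge3$ be arbitrary, and let $\theta$ be $B$-bounded with head dimension $d$. For every $s\in(0,1]$ there is $\theta'\in\mathcal E_d$ with*
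$$
\|M_h-M_h'\|\le s,\qquad \|R_h-R_h'\|\le \frac{C\,\varepsilon(\theta)}{s^{2H-1}}\qquad(1\le h\le H). \tag{1}
$$
*In particular, if $\varepsilon(\theta)\le1$, then*
$$
\operatorname{dist}(\theta,\mathcal E_d)\le C\,\varepsilon(\theta)^{1/(2H)}. \tag{2}
$$

The proof, in Appendix B, constructs $\theta'$ with an invariant head measure. Taking $\varepsilon(\theta)=0$ and $s\to0$ therefore recovers the nontrivial direction of the exact structure theorem.

The OV matrices need not be bounded. If they also have norm at most $B$, then $\|T_\theta-T_{\theta'}\|\le H(B+1)\|\theta-\theta'\|$ (Appendix B.1). In that case $T_\theta$ is within $O(\varepsilon^{1/(2H)})$ of an equivariant layer of the same size.

To discuss optimality, fix $G,V,V',H,d,L$. Let $\alpha$ be the supremum of the exponents $a$ for which $\operatorname{dist}(\theta,\mathcal E_d)=O(\varepsilon(\theta)^a)$ uniformly over all $\theta$ of head dimension $d$ with $\|\theta\|\le1$.

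**Definition 2.** A *sign matrix* is a nonzero $A\in\mathrm{End}(V)$ such that $g\cdot A=\pm A$ for all $g$, with the minus sign occurring. An *invariant line* is a one-dimensional subrepresentation of $V$.

**Theorem 2 (Optimal exponents).** *Suppose that $V'=V$ as representations, that $G$ does not act by scalars, and that every irreducible subrepresentation has dimension at most $d$. Then, for every $H\ge1$:*

1. *$\frac1{2H}\le\alpha\le\frac1{H+1}$.*
2. *If there is a sign matrix, then $\alpha=\frac1{2H}$.*
3. *If there is neither a sign matrix nor an invariant line, then $\alpha=\frac1{H+1}$.*

*Moreover, whenever $V$ has neither a sign matrix nor an invariant line, Eq. (1) holds with $s^{H}$ in place of $s^{2H-1}$, for any $V'$ and $d$. The constant may then depend on the representations.*

The proof is in Appendix C. Part 3 is the hardest: it must show that the group nearly halves the order to which a layer and its translates can cancel, at all scales at once.

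**Example 1.** Let a finite group with a subgroup of index two, such as $D_4$, $C_{24}$ or $S_n$, act by copies of the regular representation. Then $V$ contains a fixed vector $u\neq0$ and a vector $v\neq0$ transforming by a nontrivial sign. Since $vu^\top$ is a sign matrix, Part 2 applies.

**Example 2.** Connected groups and groups of odd order have no sign matrices, and their invariant lines are fixed pointwise. Part 3 thus applies whenever they act without nonzero fixed vectors. One such action is that of $SO(3)$ on a sum of spaces of spherical harmonics of positive degree.

The next two examples use $V=V'=\mathbb Ru\oplus\mathbb R^2$, where the group fixes the unit vector $u$ and rotates the plane. They are verified in Appendix C.4.

**Example 3 (Invariant lines matter).** Let $G=C_p$ with $p\ge3$ odd, and let $H=(p-1)k$ with $k\ge2$. There is no sign matrix, yet $\alpha\le 1/(H+k)$. Part 3 therefore needs its hypothesis on invariant lines.

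**Example 4 (Pseudo-orbits).** Let $G=SO(2)$, and let $a_1,\dots,a_H$ be the vertices of a regular polygon on the unit circle, with $H\ge3$. The layer $M_h=ra_hu^\top$, $R_h=a_hu^\top$ has error $O(r^{H-1})$ as $r\to0$. Its *function* is at distance $\Omega(r)$ from every exactly equivariant MHSA, of any size and with any weights. An exponent of order $1/H$ is thus unavoidable in function space too.

## 4 A Lower Bound on the Number of Approximating Models

Let $V'=V$. An *equivariant architecture* is a real-analytic map from some $\mathbb R^P$ to the parameters in $\mathcal E$ of head dimension $d$. Let $c_{G,d}$ count the isomorphism types of subrepresentations that are maximal, under inclusion, among those of dimension between $1$ and $d$.

For finite $G$, Ông and Bökman showed that at least $c_{G,d}^{2H}/H!$ polynomial architectures are needed to express all equivariant layers exactly. Chen and Wang (2026) raised this to $\binom{c_{G,d}^2+H-1}{H}$ and allowed analytic architectures. These bounds leave open whether a few architectures could approximate all the others well in high dimension. With bounded QK matrices, they cannot.

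**Definition 3.** A family of equivariant architectures is *$(\delta,B)$-complete* if, for each $\theta\in\mathcal E$ of head dimension $d$ with $\|\theta\|\le1$, some member takes a $B$-bounded value $\theta'$ with $\|T_\theta-T_{\theta'}\|\le\delta$.

**Theorem 3.** *There is $\delta=\delta(H,B)>0$ such that, for all $G$, $V$, $d$ and $L\ge3$, every $(\delta,B)$-complete family has at least $\binom{c_{G,d}^2+H-1}{H}$ members.*

The proof is in Appendix D.

**Example 5.** For $D_4$ acting on $n$ copies of the regular representation, with eight heads of dimension $n$, Ông and Bökman compute $c_{G,d}=\Theta(n^4)$. Hence $\Omega(n^{64})$ architectures are needed even at a fixed accuracy independent of $n$.

## 5 Summary, Limitations & Future Work

The structure theorem for equivariant MHSA is stable with exponent $1/(2H)$, uniformly over groups and dimensions. This exponent is optimal when a sign matrix exists. It improves to exactly $1/(H+1)$ when there is neither a sign matrix nor an invariant line.

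*The remaining representations.* When there is an invariant line but no sign matrix, we do not determine $\alpha$. Example 3 shows that it can be smaller than $1/(H+1)$.

*Constants.* Our constants grow rapidly with $H$, and we claim no useful numerical bounds for large trained layers.

*Scope.* We treat one layer without biases, and measure the error on all inputs in the unit ball. The ranks of the repaired OV matrices are controlled cluster by cluster. Splitting a cluster sum into matrices of rank $d$ preserves the function, but may move the individual OV matrices further than Eq. (1) allows.

## A Related Work

*Exact equivariance.* Ông and Bökman (2026) is the closest work. From it we take the use of inputs with two distinct tokens, and the Eulerian-polynomial argument in Lemma 1. Shahverdi et al. (2026) derive layerwise equivariance from identifiability. Chen and Wang (2026) extend the exact theory to looped attention. The targets and the analytic continuation in Appendix D follow their argument; the uniform approximation gap is our addition.

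*Stability.* Kim and Kim (2026) recover attention weights from inexact outputs, with linear error under separation and conditioning assumptions. McNeela (2023) relates approximate equivariance to Hyers–Ulam stability.

*Finite mixtures.* The power $2H-1$ is familiar from comparing two probability measures with $H$ atoms (Heinrich and Kahn, 2018; Wu and Yang, 2020). Grouping atoms by scale, polynomial interpolation, and reduction to one-dimensional projections (Doss et al., 2023) all come from that literature. Lemma 3 adapts these ideas to matrix-valued measures and the rank-one tests that attention provides.

*Algebraic geometry.* Lemma 4 is motivated by a classical fact: at most $2N+1$ points impose independent conditions on polynomials of degree $N$ unless $N+2$ of them are collinear (see Eisenbud et al., 1996). Its first step is a catalecticant rank bound in the style of Iarrobino and Kanev (1999), which we prove directly.

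## B Proof of Theorem 1

### B.1 Notational conventions

Replacing $G$ by the closure of its image in $O(V)\times O(V')$ changes none of the notions above. We thus assume that $G$ is compact, with Haar probability measure $dg$. The letters $C$ and $\gamma$ denote positive constants that may change from line to line.

With $\psi_x(a)=\log\sum_je^{\langle a,x_j\rangle}$, we have
$$
T_\nu(x)_1=\sum_m\nu(m)\,\nabla\psi_x(m^\top x_1). \tag{3}
$$
For tokens in the unit ball, the gradient and Hessian of $\psi_x$ are a mean and a covariance, so both have norm at most $1$. This gives the Lipschitz bound stated after Theorem 1.

For $x,y\in V$, define the *moments*
$$
P_n^\nu(x,y)=\sum_m\langle x,my\rangle^n\,\nu(m)y,\qquad E_N(\nu)=\max_{0\le n\le N}\|P_n^\nu\|,
$$
where $\|P\|$ is the supremum over $\|x\|,\|y\|\le1$. Note that $\|P_0^\nu\|$ is the norm of the total mass of $\nu$.

A subset $Y$ of a finite set $\Omega$ of matrices is *$s$-isolated* if its distance from $\Omega\setminus Y$ is at least $s$.

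### B.2 From outputs to masses

**Lemma 1.** *Let $\nu$ have at most $k$ atoms, located at matrices of norm at most $B$. Then*

(i) $\|P_n^\nu\|\le(2kB)^nE_{k-1}(\nu)$ *for all $n$;*

(ii) $E_{k-1}(\nu)\le C(k,B)\|T_\nu\|$ *for all $L\ge3$.*

*Proof.* Fix $x,y$ in the unit ball. Put $p_n=P_n^\nu(x,y)$ and $E=\max_{n<k}\|p_n\|$. The numbers $\langle x,my\rangle$ are roots of a polynomial $t^k+\sum_{i=1}^ka_it^{k-i}$ with $|a_i|\le(kB)^i$. Hence $p_n=-\sum_ia_ip_{n-i}$ for $n\ge k$. Induction gives $\|p_n\|\le(2kB)^nE$, which proves (i).

For (ii), let $l=\lfloor L/3\rfloor$ and $\beta=(L-l)/l\in[2,4]$. Write
$$
\sigma_\beta(w)=\frac{e^w}{\beta+e^w}=\sum_nc_n(\beta)w^n .
$$
On the complex disc $|w|\le1$ we have $\operatorname{Re}e^w>0$. Thus $|\sigma_\beta|\le1$ there, and $|c_n(\beta)|\le1$. Expanding in powers of $e^w/\beta$ gives
$$
n!\,c_n(\beta)=\sum_{b\ge1}(-1)^{b+1}b^n\beta^{-b}=\frac{\beta^{-1}\mathsf A_n(-1/\beta)}{(1+1/\beta)^{n+1}},
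$$
where $\mathsf A_n$ is the Eulerian polynomial. It is monic with integer coefficients and constant term $1$, so its only possible rational roots are $\pm1$. Hence $c_n(\beta)\ne0$.

As $L\to\infty$, the values of $\beta$ converge to $2$, which is the value at $L=3$. They therefore form a compact set. It follows that $|c_n(\beta)|\ge\gamma(k)$ for all $n<k$ and all $L\ge3$.

For $|t|\le1$, set the first $L-l$ tokens to $tx/2$ and the others to $(tx+y)/2$. Subtracting the output for $y=0$ shows that
$$
f(t)=\sum_m\sigma_\beta\big(t\langle x,my\rangle/4\big)\,\nu(m)y
$$
has norm at most $4\|T_\nu\|$.

On an interval $|t|\le t_0\le1/(kB)$ we have $f(t)=\sum_nc_n(\beta)(t/4)^np_n$. The terms with $n\ge k$ contribute at most $2(kBt_0/2)^kE$. The sum of the other terms has supremum at least $\gamma(k)t_0^{k-1}E$, by equivalence of norms on real polynomials of degree less than $k$, applied in each output direction. Choose $t_0=t_0(k,B)$ so that the first bound is at most half of the second. Then $E\le C\|T_\nu\|$. ∎

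The next lemma removes the dependence on the dimension.

**Lemma 2.** *Let $f_1,\dots,f_r$ be polynomial maps of degree at most $N$ from a compact convex set $K$ to Euclidean spaces. There is $w\in K$ with $\|f_i(w)\|\ge\gamma(r,N)\sup_K\|f_i\|$ for all $i$.*

*Proof.* Discard the maps that vanish on $K$, and normalize the other suprema to $1$. Choose $w_i\in K$ and unit vectors $z_i$ with $\langle z_i,f_i(w_i)\rangle=1$. On the standard simplex, the polynomials $t\mapsto\langle z_i,f_i(\sum_jt_jw_j)\rangle$ have degree at most $N$ and supremum norm $1$.

Such tuples of polynomials form a compact set, and their product is never the zero function. So the product has modulus at least $\gamma(r,N)$ at some point. Since each factor has modulus at most $1$, each has modulus at least $\gamma(r,N)$ there. ∎

**Lemma 3 (Localization).** *Let $\nu$ be as in Lemma 1, let $s\in(0,1]$, and let $\nu'$ be the restriction of $\nu$ to an $s$-isolated subset of its support. Then*
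$$
\|P_n^{\nu'}\|\le C(k,n,B)\,s^{-(k-1)}E_{k-1}(\nu).
$$

*Proof.* By Lemma 2 there are $x,y$ in the unit ball such that
$$
\|P_n^{\nu'}(x,y)\|\ge\gamma\|P_n^{\nu'}\|,\qquad |\langle x,(m'-m'')y\rangle|\ge\gamma s
$$
for every atom $m'$ of $\nu'$ and every atom $m''$ of $\nu-\nu'$. The nodes $\langle x,my\rangle\in[-B,B]$ thus fall into two groups at distance at least $\gamma s$.

Multiplying $t^n$ by a smooth cutoff gives a function $\varphi$ that equals $t^n$ on the first group and $0$ on the second, with $|\varphi^{(i)}|\le Cs^{-i}$ on $[-B,B]$ for $i<k$. Its divided differences of order $i$ are at most $Cs^{-i}$. By Newton's formula, its interpolant $\sum_{i<k}b_it^i$ at the distinct nodes has $|b_i|\le Cs^{-(k-1)}$. The claim follows from $P_n^{\nu'}(x,y)=\sum_{i<k}b_iP_i^\nu(x,y)$. ∎

### B.3 Rounding to exact orbits

Write $\mu=\mu_\theta$ and $S=\{M_1,\dots,M_H\}$. Call $\theta$ *$(s,\eta)$-balanced* if
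$$
\|(\mu-g\mu)(Y)\|\le\eta
$$
for every $g\in G$ and every $s$-isolated subset $Y$ of $S\cup gS$.

**Proposition 1.** *If $\theta$ has head dimension $d$ and is $(s,\eta)$-balanced, then there is $\theta'\in\mathcal E_d$ with $\|M_h-M_h'\|\le C(H)s$ and $\|R_h-R_h'\|\le2\eta$.*

*Proof.* Choose $r\in\{s,100s,\dots,100^{H^2}s\}$ such that no distance between points of $S$ lies in $(r,100r]$. Being at distance at most $r$ is then an equivalence relation on $S$. Call its classes *blocks*, and pick a point $m_Y$ in each block $Y$.

Say that $g$ *carries $Y$ to $Y'$* if $\|g\cdot m_Y-m_{Y'}\|\le6r$. For given $g$ and $Y$ there is at most one such block $Y'$. When it exists, $gY\cup Y'$ has diameter at most $8r$, and is at distance more than $92r$ from both $S\setminus Y'$ and $g(S\setminus Y)$. Balancedness then gives
$$
\|\mu(Y')-g\cdot\mu(Y)\|\le\eta. \tag{4}
$$

*An exact action on blocks.* Call $Y$ *heavy* if $\|\mu(Y)\|>\eta$. For heavy $Y$ and any $g$, the set $gY$ is at distance less than $s$ from $S$. Otherwise it would be $s$-isolated with $(\mu-g\mu)(gY)=-g\cdot\mu(Y)$, contradicting balancedness. So every point in the orbit of $m_Y$ is within $3r$ of some $m_{Y'}$.

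Let $X$ consist of the blocks $Y'$ such that $m_{Y'}$ is within $3r$ of the orbit of $m_Y$ for some heavy $Y$. It contains all heavy blocks. By the triangle inequality, each $g$ carries each $Y\in X$ to some $\pi_g(Y)\in X$. The chosen points of $\pi_g\pi_{g'}(Y)$ and $\pi_{gg'}(Y)$ are within $18r$ of each other, so these blocks coincide. Thus $\pi$ is an action of $G$ on $X$. It is measurable, since the sets $\{g:\pi_g(Y)=Y'\}$ are closed.

*Averaging.* For $Y\in X$, put
$$
\bar M_Y=\int g^{-1}\cdot m_{\pi_g(Y)}\,dg,\qquad \bar R_Y=\int g^{-1}\cdot\mu(\pi_g(Y))\,dg .
$$
Invariance of Haar measure gives $\bar M_{\pi_g(Y)}=g\cdot\bar M_Y$ and $\bar R_{\pi_g(Y)}=g\cdot\bar R_Y$. Also $\|\bar M_Y-m_Y\|\le6r$, and $\|\bar R_Y-\mu(Y)\|\le\eta$ by Eq. (4).

*Restoring the ranks.* Let $[Z]_t$ be the matrix obtained from $Z$ by setting to zero all singular values that are at most $t$. This operation commutes with $G$ and moves $Z$ by at most $t$. Moreover, $\operatorname{rank}[Z]_t\le\operatorname{rank}Z'$ whenever $\|Z-Z'\|\le t$. Define
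$$
(M_Y',R_Y')=\begin{cases}([\bar M_Y]_{6r},\,[\bar R_Y]_\eta),&Y\in X,\\ (m_Y,\,0),&Y\notin X.\end{cases}
$$
Let $k_Y$ be the number of heads with $M_h\in Y$. For each of them, set
$$
M_h'=M_Y',\qquad R_h'=R_h+\frac{R_Y'-\mu(Y)}{k_Y}.
$$
Then $\|M_h-M_h'\|\le13r$. Since blocks outside $X$ are not heavy, $\|R_h-R_h'\|\le2\eta$ for all $h$. The measure $\mu_{\theta'}=\sum_{Y\in X}R_Y'\delta_{M_Y'}$ is invariant. Finally, $\operatorname{rank}M_Y'\le d$ and $\operatorname{rank}R_Y'\le k_Yd$, so $\theta'\in\mathcal E_d$. ∎

*Proof of Theorem 1.* Each $\mu-g\mu$ has at most $2H$ atoms. By Lemma 1(ii) and Lemma 3 with $n=0$, the parameter $\theta$ is $(s,C\varepsilon(\theta)s^{-(2H-1)})$-balanced for every $s\in(0,1]$. Proposition 1, applied at scale $s/C(H)$, gives Eq. (1). For Eq. (2), take $s=\varepsilon(\theta)^{1/(2H)}$, or let $s\to0$ if the error is zero. ∎

## C Proof of Theorem 2

### C.1 Step 0: Setup

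In Sections C.2 and C.3, assume that $V$ has neither a sign matrix nor an invariant line, and let $V'$ be arbitrary. Constants may depend on $H$, $B$ and the representations. Put
$$
\Delta_N(\mu)=\sup_gE_N(\mu-g\mu).
$$
The group acts on polynomial maps by $(gP)(x,y)=gP(g^{-1}x,g^{-1}y)$, so that $P_n^{g\mu}=gP_n^\mu$.

### C.2 Step 1: Moments up to order $H$ suffice

**Lemma 4.** *If $\mu$ has at most $H$ atoms, all in the unit ball, then $\Delta_{2H-1}(\mu)\le C\Delta_H(\mu)$.*

*Proof.* Suppose not. After scaling the masses, there are measures $\mu_j=\sum_{h=1}^HR_{h,j}\delta_{M_{h,j}}$ on the unit ball with $\Delta_{2H-1}(\mu_j)=1$ and $\Delta_H(\mu_j)\to0$. Set
$$
Q_{i,j}=\int P_i^{\mu_j-g\mu_j}\,dg .
$$
This polynomial map has $G$-average zero and satisfies $Q_{i,j}-gQ_{i,j}=P_i^{\mu_j-g\mu_j}$.

For each $i$, it is bounded in $j$ by Lemma 1(i). Pass to a subsequence along which $Q_{i,j}\to Q_i$ for all $i$. Then $Q_i=0$ for $i\le H$, but not all $Q_i$ vanish. Let $n\ge H+1$ be minimal with $Q:=Q_n\ne0$. We will determine the form of $Q$ and then rule it out.

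Call a function of $x$ a *pure power* if it equals $b\langle x,v\rangle^n$ for some $b\in\mathbb R$ and $v\in V$.

*(a) For all $g,g'\in G$, $y\in V$ and $z\in V'$, the form $F(x)=\langle z,(gQ-g'Q)(x,y)\rangle$ is a pure power.*

For polynomials $f$ on $V$, define
$$
\lambda_j(f)=\sum_mf(my)\,\langle z,(g\mu_j-g'\mu_j)(m)y\rangle. \tag{5}
$$
Powers of linear forms span the polynomials, so $\lambda_j$ converges pointwise to a functional $\lambda$. It vanishes in degrees below $n$, and $\lambda(\langle x,\cdot\rangle^n)=F(x)$. Each bilinear form $(f,f')\mapsto\lambda_j(ff')$ has rank at most $2H$, so the same holds for $\lambda$.

Assume $F\neq0$. Let $r_i\ge1$ be the rank of the pairing $\lambda(ff')$ between homogeneous polynomials of degrees $i$ and $n-i$. Pairings of total degree below $n$ vanish. The matrix of $\lambda(ff')$ on polynomials of degree at most $n$ is therefore block anti-triangular, and
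$$
r_0+\dots+r_n\le2H<2n.
$$
Hence $r_i=1$ for some $0<i<n$. This means that the symmetric $n$-linear form $\tilde F$ of $F$ is the product of a form in its first $i$ arguments and a form in the others.

Choose $w$ with $F(w)\ne0$, and let $W=\{x:\tilde F(x,w,\dots,w)=0\}$. We claim that $\tilde F$ vanishes whenever $l\ge1$ arguments lie in $W$ and the rest equal $w$. For $l=1$ this is the definition of $W$. For $l\ge2$, use symmetry to put at least one of the $l$ arguments in each factor. Writing $\xi,\xi'$ for the two groups of arguments, the factorization gives
$$
\tilde F(\xi,\xi')\,F(w)=\tilde F(\xi,w,\dots,w)\,\tilde F(w,\dots,w,\xi'),
$$
and the right side vanishes by induction. Thus $F(tw+x)=t^nF(w)$ for $x\in W$, which proves (a).

*(b) For fixed $y,z$, the forms $\langle z,(gQ)(\cdot,y)\rangle$, $g\in G$, are multiples of one pure power.*

By (a), the forms $F_g=\langle z,(Q-gQ)(\cdot,y)\rangle$ and their differences are pure powers. Since $n\ge2$, a difference of two linearly independent pure powers is not a pure power: its gradients span a plane. So all $F_g$ are multiples of one pure power. As $Q$ has average zero, $\langle z,Q(\cdot,y)\rangle=\int F_g\,dg$, and (b) follows.

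*(c) $Q(x,y)=\langle x,Ay\rangle^nRy$, where $A$ is $G$-fixed, $\langle x,Ay\rangle$ is an irreducible polynomial, and $R$ is not $G$-fixed.*

Let $q(x,y,z)=\langle z,Q(x,y)\rangle$. Choose $x_0$ such that $q_0(y,z)=q(x_0,y,z)$ is not the zero polynomial. Since $q$ is a pure power in $x$ for all $y,z$,
$$
q_0^{\,n-1}\,q=\Big(\tfrac1n\,\partial_t\big|_{t=0}\,q(x_0+tx,y,z)\Big)^n .
$$
The expression in parentheses is linear in $x$. Dividing it by the greatest common divisor of its coefficients in $\mathbb R[y,z]$ leaves an irreducible polynomial $\ell$. Unique factorization gives $q=b(y,z)\,\ell^n$ for a polynomial $b$.

The polynomial $q$ is homogeneous of degrees $n$, $n+1$ and $1$ in $x$, $y$ and $z$. Its factors are homogeneous in each of these variables too. Since $n\ge2$, the factor $\ell$ is independent of $z$ and has degree at most one in $y$. So $\ell=\langle x,u\rangle$ or $\ell=\langle x,Ay\rangle$.

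By (b), $(gq)(x,y,z)\,q_0(y,z)=q(x,y,z)\,(gq)(x_0,y,z)$. Comparing the irreducible factors that involve $x$ shows that $g\ell$ is a real multiple of $\ell$. The action preserves norms, so $g\ell=\pm\ell$.

There is no invariant line, so $\ell=\langle x,Ay\rangle$. There is no sign matrix, so $A$ is fixed. Now $b$ is bilinear, say $b=\langle z,Ry\rangle$. The matrix $R$ is nonzero with average zero, so it is not fixed.

*(d) The contradiction.*

Choose $g$ with $g\cdot R\ne R$. Since $A$ is fixed, $g\cdot M_{h,j}-M_{h,j}$ is Frobenius-orthogonal to $A$. Write it as a multiple, possibly zero, of a unit matrix $N_{h,j}$ orthogonal to $A$. Pass to a subsequence with $N_{h,j}\to N_h$.

The vectors $N_hy$ and $Ay$ are linearly independent for generic $y$. Otherwise we would have the polynomial identity
$$
\langle x,N_hy\rangle\langle x',Ay\rangle=\langle x',N_hy\rangle\langle x,Ay\rangle .
$$
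The irreducible polynomial $\langle x,Ay\rangle$ would then divide $\langle x,N_hy\rangle$, making $N_h$ a multiple of $A$.

Fix $y$ such that this independence holds for all $h$ and $z:=(R-g\cdot R)y\ne0$. For large $j$, choose convergent sequences of vectors $x_{h,j}$ with $\langle x_{h,j},N_{h,j}y\rangle=0$ and $\langle x_{h,j},Ay\rangle=1$. Define
$$
f_j(a)=\langle x_{1,j},a\rangle^{n-H}\prod_{h=1}^H\langle x_{h,j},\,a-M_{h,j}y\rangle .
$$
The $h$-th factor of the product vanishes at both $M_{h,j}y$ and $(g\cdot M_{h,j})y$. So $\lambda_j(f_j)=0$, where $\lambda_j$ is the functional (5) for $\mu_j-g\mu_j$.

On the other hand, the coefficients of $f_j$ are bounded, so its terms of degree below $n$ contribute $o(1)$. Its part of degree $n$ converges to a form $f$ with $f(Ay)=1$. By (c), the limit functional acts on forms of degree $n$ as $\|z\|^2$ times evaluation at $Ay$. Hence $\lambda_j(f_j)\to\|z\|^2\ne0$, a contradiction. ∎

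### C.3 Step 2: Passing to small scales

Let $\theta$ be $B$-bounded, and write $\mu=\mu_\theta$ and $\varepsilon=\varepsilon(\theta)$. Let $m_0$ be a $G$-fixed matrix with $\|m_0\|\le B$, and put $t_j=2^{1-j}B$ for $j\ge0$.

Call $j$ *good* if no head satisfies $t_j<\|M_h-m_0\|\le2t_j$. The index $0$ is good, and at most $H$ indices are not. For good $j$, define
$$
\mu^{(j)}=\sum_{h:\ \|M_h-m_0\|\le t_j}R_h\,\delta_{(M_h-m_0)/t_j}.
$$
This restriction and rescaling commutes with $G$.

**Lemma 5.** *For every good $j$, we have $\Delta_{2H-1}(\mu^{(j)})\le Ct_j^{-H}\varepsilon$.*

*Proof.* Lemma 1(ii) and the binomial formula give $\Delta_H(\mu^{(0)})\le C\varepsilon$. Let $j<j'$ be consecutive good indices.

If $j'=j+1$, no head is lost. Then $\mu^{(j')}$ is the dilation of $\mu^{(j)}$ by $2$, and $\Delta_H(\mu^{(j')})\le2^H\Delta_H(\mu^{(j)})$.

Otherwise $2\le j'-j\le H+1$. The atoms of $\mu^{(j)}-g\mu^{(j)}$ that are retained at index $j'$ form a $2^{-H-1}$-isolated set. Lemmas 3 and 4 give
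$$
\Delta_H(\mu^{(j')})\le C\Delta_{2H-1}(\mu^{(j)})\le C\Delta_H(\mu^{(j)}).
$$
This second case occurs at most $H$ times. Therefore $\Delta_H(\mu^{(j)})\le C2^{jH}\varepsilon$, and one more application of Lemma 4 finishes the proof. ∎

**Proposition 2.** *For every $s\in(0,1]$, the parameter $\theta$ is $(s,C\varepsilon s^{-H})$-balanced.*

*Proof.* Let $Y\subset S\cup gS$ be $s$-isolated. Joining points at distance less than $s$ splits $Y$ into at most $2H$ sets, each $s$-isolated and of diameter less than $2Hs$. We may assume that $Y$ is one of them.

Pick $a\in Y$, and put $m_0=\int k\cdot a\,dk$ and $\varrho=\|a-m_0\|$. Let $j$ be the largest good index with $t:=t_j\ge\min(\varrho+2Hs,2B)$. Then $Y$ lies within $t$ of $m_0$, and
$$
s\le t\le2^{H+1}(\varrho+2Hs).
$$
Replace $\mu$ by $\mu^{(j)}$, and restrict and rescale $S$, $Y$ and $a$ accordingly. This leaves $(\mu-g\mu)(Y)$ unchanged. Put $s'=s/t$, $\varrho'=\varrho/t$ and $\Delta=\Delta_{2H-1}(\mu^{(j)})$. It suffices to prove
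$$
\|(\mu-g\mu)(Y)\|\le C(s')^{-(H-1)}\Delta. \tag{6}
$$
Indeed, Lemma 5 bounds the right side by $C\varepsilon s^{-(H-1)}t^{-1}\le C\varepsilon s^{-H}$.

If $\varrho'\le24Hs'$, then $s'$ is bounded below in terms of $H$, and Eq. (6) follows from Lemma 3.

Now assume $\varrho'>24Hs'$, so that $\varrho'\ge2^{-H-2}$. The idea is that $G$ moves $a$ far away, which lets us compare disjoint sets of heads. Call $k,k'\in G$ *apart* if $\|k^{-1}\cdot a-k'^{-1}\cdot a\|\ge\varrho'/2$. The average of the orbit of $a$ is at distance $\varrho'$ from $a$, so some $g'$ satisfies $\|g'^{-1}\cdot a-a\|\ge\varrho'$. Either the identity $e$ and $g$ are apart, or $g'$ is apart from both.

Let $\Omega=S\cup gS\cup g'S$. Let $Y^+$ consist of the points joined to $Y$ by a chain in $\Omega$ with steps shorter than $s'/(H+1)$. This set is $s'/(H+1)$-isolated in $\Omega$. A shortest chain from $Y$ to $(S\cup gS)\setminus Y$ would have at most $H$ interior points, contradicting the isolation of $Y$. So $Y^+\cap(S\cup gS)=Y$, and $Y^+$ lies within $(2H+1)s'<\varrho'/8$ of $a$.

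Let $k,k'\in\{e,g,g'\}$ be apart, and put $\nu=k\mu-k'\mu$. The open balls of radius $\varrho'/4$ about $k^{-1}\cdot a$ and $k'^{-1}\cdot a$ are disjoint. Hence $\nu$ has at most $H$ atoms at distance less than $\varrho'/4$ from $a$.

Split $[\varrho'/8,\varrho'/4)$ into $H+1$ equal half-open intervals. One of the corresponding shells about $a$ contains no atom of $\nu$. Let $\nu'$ be the part of $\nu$ enclosed by that shell. The width of the shell is bounded below, so Lemma 3 gives $E_{H-1}(\nu')\le C\Delta$. Since $\nu'$ has at most $H$ atoms, a second application of Lemma 3 gives
$$
\|\nu(Y^+)\|=\|\nu'(Y^+)\|\le C(s')^{-(H-1)}\Delta .
$$
The measure $\mu-g\mu$ is a sum of at most two such measures $\nu$, and it gives the same mass to $Y$ and $Y^+$. This proves Eq. (6). ∎

Propositions 1 and 2 give Eq. (1) with $s^H$ in the denominator. Taking $s=\varepsilon^{1/(H+1)}$ shows that $\alpha\ge1/(H+1)$ in Part 3. Theorem 1 gives $\alpha\ge1/(2H)$ in all cases. Parameters with $\varepsilon>1$ and $\|\theta\|\le1$ cause no difficulty, because $0\in\mathcal E_d$.

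### C.4 Step 3: Matching constructions

The set $\mathcal E$ is closed, and it is a cone by the exact structure theorem. If $\theta\notin\mathcal E$, then $\operatorname{dist}(r\theta,\mathcal E_d)\ge r\operatorname{dist}(\theta,\mathcal E)>0$ for all $r>0$. So, for $\theta$ of head dimension $d$,
$$
\theta\notin\mathcal E\ \text{ and }\ \varepsilon(r\theta)=O(r^N)\text{ as }r\to0\quad\Longrightarrow\quad\alpha\le1/N. \tag{7}
$$
We estimate errors by Taylor expansion of Eq. (3). Remainders are uniform because the set of inputs is compact.

For Parts 1 and 2, let $R$ be the orthogonal projection onto an irreducible subrepresentation. It is fixed and has rank at most $d$. Take $\theta=(hA,\,w_hR)_{h=1}^H$, where $A$ is not fixed and $w\ne0$. The atoms have distinct norms, so invariance of $\mu_\theta$ would force $A$ to be fixed. Thus $\theta\notin\mathcal E$.

*Part 1.* Since $G$ does not act by scalars, some rank-one matrix $A$ is not fixed. Choose $w\ne0$ solving the $H-1$ equations $\sum_hw_hh^n=0$, $1\le n\le H-1$. Then
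$$
T_{r\theta}(x)_1=rR\sum_hw_h\nabla\psi_x(rhA^\top x_1)=r\Big(\sum_hw_h\Big)R\,\nabla\psi_x(0)+O(r^{H+1}).
$$
The first term is equivariant, so $\alpha\le1/(H+1)$ by Eq. (7). This also completes Part 3.

*Part 2.* Composing a sign matrix with the projection onto a suitable irreducible subrepresentation gives a sign matrix $A$ of rank at most $d$. Choose $w\ne0$ solving the $H-1$ equations $\sum_hw_hh^n=0$ for odd $n$ with $1\le n\le2H-3$. If $g\cdot A=A$, the error at $g$ is zero. If $g\cdot A=-A$, it is
$$
rR\sum_hw_h\big[\nabla\psi_x(rhA^\top x_1)-\nabla\psi_x(-rhA^\top x_1)\big]=O(r^{2H}).
$$
Hence $\alpha\le1/(2H)$. This completes the proof of Theorem 2. ∎

*Verification of Example 3.* Let $N=pk=H+k$. For $0\le j<N$, let $a_j$ be the unit vector at angle $2\pi j/N$, and let $b_j$ be its rotation by $\pi/2$. Let $g$ be the rotation by $2\pi/p$. Fix $0\ne v\in\mathbb R^2$ and put $v_j=g^{\lfloor j/k\rfloor}v$. Take
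$$
M_j=ua_j^\top,\qquad R_j=(v-v_j)b_j^\top .
$$
The first $k$ OV matrices vanish, which leaves $H$ heads of dimension one.

The head measure is $\nu-\nu_0$, where $\nu=\sum_jvb_j^\top\delta_{M_j}$ and $\nu_0=\sum_jv_jb_j^\top\delta_{M_j}$. Here $\nu_0$ is invariant and $\nu$ is not, so $\theta\notin\mathcal E$. After scaling by $r$, the output of $\nu$ is
$$
rv\sum_j\big\langle b_j,\nabla\psi_x(r\langle u,x_1\rangle a_j)\big\rangle .
$$
For a homogeneous polynomial $f$ of degree less than $N$, the numbers $\langle b_j,\nabla f(a_j)\rangle$ sample the angular derivative of $f$. This is a trigonometric polynomial of degree less than $N$ with mean zero, so the samples sum to zero. Thus $\varepsilon(r\theta)=O(r^N)$, and Eq. (7) applies.

*Verification of Example 4.* By Eq. (3), the coefficient of $r^n$ in the output is a multiple of $\sum_h\langle a_h,x_1\rangle^na_h$, with a factor independent of the polygon. For $n+1<H$, this sum does not change when the polygon is rotated. So the error is $O(r^{H-1})$.

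Now consider inputs $(x,\dots,x,x+tu)$ with $x\in\mathbb R^2$, $\|x\|=1/2$ and $|t|\le1/2$. In an exactly equivariant layer, each atom $m$ has a finite orbit, and is therefore fixed by the connected group. Then $mu\in\mathbb Ru$ and $\langle x,mu\rangle=0$, so the first output is affine in $t$. The first output of the polygon layer is
$$
t\sum_h\sigma_{L-1}\big(rt\langle x,a_h\rangle\big)a_h=\tfrac H2\,\sigma_{L-1}'(0)\,rt^2x+O(r^2).
$$
The second difference at $t=0,\pm1/2$ gives the lower bound $\Omega(r)$.

## D Proof of Theorem 3

There are $\binom{c_{G,d}^2+H-1}{H}$ multisets of $H$ ordered pairs of maximal types. For each multiset, choose subrepresentations $(U_h,U_h')_{h=1}^H$ of those types. Define a target $\theta\in\mathcal E$ by
$$
M_h=\tfrac hH\,\Pi_{U_h},\qquad R_h=\Pi_{U_h'},
$$
where $\Pi$ denotes orthogonal projection. We show that an architecture approximates at most one of these targets.

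Suppose an architecture $\lambda\mapsto(M_h(\lambda),R_h(\lambda))_h$ takes a $B$-bounded value $\theta'$ with $\|T_\theta-T_{\theta'}\|\le\delta$. Join the QK matrices of $\theta$ and $\theta'$ whenever they are at distance less than $1/(8H^2)$. Each resulting component $Y$ has diameter less than $1/(4H)$, so it contains at most one $M_h$.

By Lemmas 1 and 3, $\|(\mu_\theta-\mu_{\theta'})(Y)\|\le C(H,B)\delta$. Choose $\delta$ so that this is at most $1/2$. Since $\|R_h\|=1$, the component of each $M_h$ contains a head of $\theta'$, and by counting it contains exactly one. After relabeling,
$$
\|M_h(\lambda)-M_h\|<\tfrac1{4H},\qquad\|R_h(\lambda)-R_h\|<1\qquad(1\le h\le H)
$$
on a nonempty open set $O\subset\mathbb R^P$.

On $O$, the QK matrices have distinct norms and the OV matrices are nonzero. By the exact structure theorem, they are all fixed by $G$. By analyticity, they are fixed for every $\lambda\in\mathbb R^P$.

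For $\lambda\in O$, the map $M_h(\lambda)$ is injective on $U_h$. Its image is thus a subrepresentation of dimension at most $d$ containing a copy of $U_h$. That copy is again maximal, because isomorphic subrepresentations have isomorphic complements. Hence $\operatorname{im}M_h(\lambda)\cong U_h$, and likewise $\operatorname{im}R_h(\lambda)\cong U_h'$.

The type of the image of an equivariant map is determined by its ranks on the isotypic components. Along an analytic family, each of these ranks is constant on a dense open set, and the intersection of these sets meets $O$. The multiset of the target is therefore the multiset of generic image types of the architecture, which depends only on the architecture. ∎
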